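# Context-Specific Sparsity for Labeled Directed Acyclic Graphs and a Sharp Form of Simon's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rios, Markham and Solus learn CStrees at scale by bounding the size of their contexts, and they ask whether this assumption extends to labeled directed acyclic graphs (LDAGs). We show that it does. Call an LDAG $s$-sparse if at most $s$ edges into each node are active at each outcome. Huang's sensitivity theorem implies that every such model lies in a CStree model with contexts of size at most $s^6$. Our main result determines the cost of enumerating these models. For $d$-state variables, the number of $s$-sparse local structures is a polynomial in the number of candidate parents, and for fixed $d$ its degree is $\Theta(d^{2s})$. The proof shows that a Boolean function of sensitivity $s$ depends on fewer than $4^s$ variables, and that this is optimal up to a constant factor. This closes the gap between the bounds of Simon (1983) and Wegener (1985), neither of which was sharp. For fixed $d$, $s\ge3$, sufficiently many variables $p$, and sample sizes $d^{2s}\log p\le n\le p^s$, we deduce that the minimax Kullback–Leibler risk has order $d^{2s}p\log p/n$.

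## 1. Introduction

This paper concerns the enumeration and estimation of sparse context-specific models for categorical variables $\mathbf X=(X_1,\dots,X_p)$. A *labeled directed acyclic graph* (LDAG) is a directed acyclic graph on $[p]$ in which each edge $j\to i$ carries a set $L_{j,i}$ of outcomes of the other parents of $i$. The label asserts that
$$X_i\perp\!\!\!\perp X_j\mid \mathbf X_{\mathrm{pa}(i)\setminus j}=x_{\mathrm{pa}(i)\setminus j}\qquad\text{for all }x_{\mathrm{pa}(i)\setminus j}\in L_{j,i}.$$
The edge is *active* at an outcome $x$ if $x_{\mathrm{pa}(i)\setminus j}\notin L_{j,i}$.

**Example 1.** Suppose that the law of a treatment decision $X_4$ depends only on whether at least two of three binary tests $X_1,X_2,X_3$ are positive. The edge $j\to4$ is inactive whenever the other two tests agree, so at most two edges are ever active. However, the outcomes $\{000,100,010,001\}$ cannot be partitioned into contexts that fix at most two variables.

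Rios, Markham and Solus (2024) study *CStrees*, the LDAGs whose conditional probability tables are indexed by disjoint contexts. Their algorithm, CSlearn, assumes that each context fixes at most $\beta$ variables. It relies on an enumeration of the resulting local structures, which they obtain for $\beta=2$. Because general LDAGs are defined by pairwise relations, the bound $\beta$ does not directly apply to them. The authors ask whether the assumption and the algorithm can be extended.

We answer this question with a constraint that can be read from the labels: at most $s$ edges into each node are active at each outcome. The constraint places no explicit limit on the number of parents or on the size of a label. For variables with $d$ states, it has the following consequences.

1. A node has at most $d^s$ distinct conditional distributions and depends on fewer than $4d^{2s-1}$ variables. For $s\ge3$ it can depend on $d^{2s-7}$ variables (Theorem 1).
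2. The local structures can be enumerated. Their number is a polynomial in the number of candidate parents, whose degree is the largest number of variables on which a node can depend (Theorem 2).
3. The constraint is polynomially equivalent to the context bound $\beta$, in the sense of model inclusion (Theorem 3). This and the enumeration give two extensions of CSlearn (Theorem 4).
4. In a high-dimensional regime, the minimax risk grows as $d^{2s}$, although the number of parameters grows only as $d^s$ (Theorem 5).

Theorem 1 is the main contribution. Its binary case determines, up to an additive constant, the least sensitivity of a Boolean function that depends on all of its variables. Proofs are in the Supplement.

## 2. Connections to Related Work

LDAGs were introduced by Pensar et al. (2015), and CStrees by Duarte and Solus (2021). The exact LDAG learner of Hyttinen et al. (2018) controls complexity through the in-degree. General sample complexity bounds (Bhattacharyya et al., 2024) and approximation ratios (Ziegler, 2008) are also stated in terms of the in-degree. For our models the in-degree can be exponential in $s$, so these guarantees are weak.

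Enumerating CStrees amounts to counting partitions of a cube into subcubes (Alon, Balogh and Potapov, 2024). For $m$ candidate parents and $\beta=2$, the formula of Rios et al. is a polynomial in $m$ of degree $d+1$. Tarannikov (2024) obtains the exponent $(d^\beta-1)/(d-1)$ when every context has size exactly $\beta$. The corresponding exponent for LDAGs turns out to be roughly the square of this.

Our constraint is known in complexity theory as *sensitivity*. Simon (1983) proved that a Boolean function of sensitivity $s$ depends on $O(s4^s)$ variables. The monotone address function of Wegener (1985) depends on $\Theta(4^s/\sqrt s)$ variables. Chiarelli, Hatami and Saks (2020) closed the analogous gap for polynomial degree. Wellens (2022) proved an $O(4^C)$ bound in terms of the certificate complexity $C\ge s$, and raised the question of an $O(4^s)$ bound. To our knowledge, the orders of growth obtained by Simon and Wegener had not been improved. We improve both to $\Theta(4^s)$.

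The upper bound starts from a Kraft identity, in the manner of the satisfiability coding lemma of Paturi, Pudlák and Zane (1999). The new step is Lemma 2. The lower bound combines a four-bit gadget with the standard device of replacing variables by sums of blocks.

Theorem 3 follows from the theorem of Huang (2019) by an argument of Midrijānis (2004), and its depth is due to those works. For other versions of Huang's theorem over larger alphabets, see Asensio, García-Marco and Knauer (2024). The uniform bound in Theorem 2 uses an idea of Gopalan et al. (2016). Dynamic programming over decision trees, used in Section 5, is standard (Talvitie, Eggeling and Koivisto, 2019).

## 3. Models

Let $X_j$ take values in $\mathcal X_j=\{0,\dots,d_j-1\}$, where $2\le d_j\le d$. Fix a variable ordering and a node. Index the predecessors of the node by $[m]$, and write $\mathcal X=\prod_{j\in[m]}\mathcal X_j$.

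The *line* through $x\in\mathcal X$ in direction $j$ is the set of outcomes that agree with $x$ outside coordinate $j$. For a function $f$ on $\mathcal X$, let
$$A_f(x)=\{j: f\text{ is not constant on the line through $x$ in direction }j\}.$$
The *sensitivity* of $f$ is $\max_x|A_f(x)|$. We say that $f$ *depends on* $j$ if $j\in A_f(x)$ for some $x$.

A *staging* is a partition of $\mathcal X$ into sets called *stages*. We identify it with the function that sends an outcome to its stage. Its *parents* are the coordinates on which it depends. It is an *LDAG staging* if any two outcomes in the same stage are joined by a chain of lines contained in that stage. It is *$s$-sparse* if its sensitivity is at most $s$.

An LDAG defines an LDAG staging at each node: merge the outcomes along every line whose direction is a non-parent or an inactive edge. Then $A_f(x)$ is contained in the set of active edges at $x$. Conversely, an LDAG staging is recovered by drawing an edge from each of its parents and labeling every line that lies in a stage. The active edges at $x$ are then exactly $A_f(x)$. This is the maximal regular LDAG of Pensar et al., and our counts of parents refer to it.

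Given an ordering and a staging $f_i$ at each node, the model consists of the distributions
$$P(x)=\prod_{i=1}^p\theta_{i,f_i(x)}(x_i),\tag{1}$$
with one probability vector $\theta_{i,S}$ for each stage $S$. For positive distributions, (1) is equivalent to the LDAG Markov property. We take (1) as the definition when zeros are present.

The model is a *CStree with context bound $\beta$* if every stage is a *context*, that is, a set obtained by fixing some coordinates, and at most $\beta$ coordinates are fixed.

Any function $f$ on $\mathcal X$ yields an LDAG staging, obtained by splitting its level sets into line-connected components. This operation leaves every set $A_f(x)$ unchanged.

## 4. A Pairwise Sparsity Constraint and the Enumeration of Stagings

**Assumption 1.** Fix an integer $s\ge1$. The data-generating distribution factorizes according to an LDAG in which at most $s$ edges into each node are active at each outcome. Equivalently, it has the form (1) with $s$-sparse LDAG stagings.

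**Theorem 1.** *An $s$-sparse LDAG staging has at most $d^s$ stages and fewer than $4d^{2s-1}$ parents. For every $s\ge3$ and $d\ge2$, there is an $s$-sparse LDAG staging of $d$-state variables with at least $d^{2s-7}$ parents.*

The bound on the stages is attained by an ordinary table with $s$ parents. For Boolean functions, the proof gives the following.

**Corollary 1.** *A Boolean function of sensitivity $s$ depends on fewer than $4^s$ variables. If $\sigma(m)$ is the least sensitivity of a Boolean function that depends on all of its $m$ variables, then for $m\ge9$,*
$$\tfrac12\log_2m<\sigma(m)<\tfrac12\log_2m+5.$$

The bounds of Simon and Wegener placed $\sigma(m)-\frac12\log_2m$ between $-\frac12\log_2\log_2m$ and $\frac14\log_2\log_2m$, up to additive constants.

In Theorems 2, 4 and 5, all variables have exactly $d$ states. Let $r=r_d(s)$ be the largest number of parents of an $s$-sparse LDAG staging. Let $N(m)$ be the number of $s$-sparse LDAG stagings on $m$ variables, and let $c_k$ count those on $k$ variables in which all $k$ are parents.

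**Theorem 2.** *We have*
$$N(m)=\sum_{k=0}^{r}c_k\binom mk.$$
*This is a polynomial in $m$ of degree exactly $r$, where $r<4d^{2s-1}$, and $r\ge d^{2s-7}$ if $s\ge3$. The stagings can be listed without repetition from a finite table that depends only on $s$ and $d$. Moreover, with $D=s^6$, for every $m$,*
$$\log N(m)\le (D+1)(Dd)^{2s}\log(m+d^s).\tag{2}$$

We next compare Assumption 1 with the assumption of Rios et al. A *decision tree* repeatedly queries a coordinate and branches on its value. Its leaves partition $\mathcal X$ into contexts.

**Theorem 3.** *A CStree with context bound $\beta$ is a $\beta$-sparse LDAG. Conversely, every $s$-sparse LDAG staging is refined by the leaves of a decision tree of depth at most $s^6$. Hence every $s$-sparse LDAG model is contained in a CStree model with the same ordering and context bound $s^6$, whatever the sizes of the state spaces.*

**Remark 1.** The exponent $6$ cannot be replaced by a number below $2$. The conjunction of $s$ disjunctions, each on its own $s$ bits, has sensitivity $s$ and degree $s^2$. On the other hand, a function that is constant on each part of a partition into contexts of size at most $\beta$ has degree at most $\beta$. This also shows that any polynomial bound in Theorem 3 implies the sensitivity conjecture, so a result of the strength of Huang's is needed.

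## 5. Structure Learning Algorithms

We give two extensions of CSlearn. Both take $n$ observations as input.

### 5.1. Exact scoring of LDAGs

Let $K_i$ be a set of possible parents of $i$, and let $\kappa=\max(1,\max_i|K_i|)$. For a stage $S$ of node $i$, let $n_{S,k}$ count the observations in $S$ with $X_i=k$, and put $n_S=\sum_kn_{S,k}$. Let $\alpha_S$ be a fixed positive constant times the fraction of outcomes that lie in $S$. The Dirichlet marginal likelihood of the stage is
$$z_{i,S}=\frac{\Gamma(\alpha_S)}{\Gamma(\alpha_S+n_S)}\prod_{k}\frac{\Gamma(\alpha_S/d+n_{S,k})}{\Gamma(\alpha_S/d)}.$$
For $L\subseteq K_i$, define the local ordering score
$$\operatorname{los}(i,L)=\frac1{N(|L|)}\sum_{f}\prod_{S\text{ a stage of }f}z_{i,S},$$
where $f$ ranges over the $s$-sparse LDAG stagings on $L$.

Take uniform priors on orderings and on the permitted stagings. The posterior of an ordering is then proportional to $\prod_i\operatorname{los}(i,L_i)$, where $L_i$ is the set of predecessors of $i$ in $K_i$. The Gibbs sampler of CSlearn uses only these scores, and its last phase uses only the list of stagings. Both therefore carry over unchanged.

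### 5.2. Fitting a containing CStree

The second method avoids enumeration. Let $P_n$ be the empirical distribution. The *gain* of a model is its maximized average log-likelihood minus that of the independence model. It equals $\sum_i\sum_Sg_i(S)$, where $S$ ranges over the stages of $i$ and
$$g_i(S)=P_n(S)\,D_{\mathrm{KL}}\big(P_n(X_i\mid S)\,\|\,P_n(X_i)\big)\ge0.$$
We set $g_i(S)=0$ when $P_n(S)=0$.

**Algorithm 1.** The input is the data, a variable ordering and the bound $s$.

1. For each node $i$, consider the contexts $C$ that fix at most $s^6$ of its predecessors, starting with those that fix the most.
2. If $C$ fixes $s^6$ variables or all predecessors, set $V_i(C)=g_i(C)$. Otherwise, with $j$ ranging over the unfixed predecessors, set
$$V_i(C)=\max\Big\{g_i(C),\ \max_j\sum_aV_i(C\cap\{x_j=a\})\Big\}.$$
3. Return the CStree formed by the maximizing decision trees.

**Theorem 4.**

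1. *For fixed $s$ and $d$, after $O(np\kappa^r)$ operations of preprocessing, each local ordering score and a highest-scoring staging on $L$ can be computed in $O(\kappa^r)$ operations.*
2. *Algorithm 1 uses $O(n(pd)^{s^6+2})$ operations. The gain of its output is at least that of every $s$-sparse LDAG with the given ordering.*
3. *On every data set, if the ordering is drawn uniformly at random, the expected gain of the output is at least $1/(s^6+1)$ times the largest gain of an $s$-sparse LDAG with any ordering.*

Thus allowing a CStree with larger contexts as output reduces the exponent of $p$ from exponential in $s$ to polynomial in $s$.

## 6. Accuracy

Let $R(n,p,s,d)=\inf_{\widehat P}\sup_P\mathbb E\,D_{\mathrm{KL}}(P\|\widehat P)$. Here $P$ ranges over the distributions satisfying Assumption 1, and $\widehat P$ over all estimators based on $n$ independent observations. The ordering, graph and labels are unknown, and computation is unrestricted.

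**Theorem 5.** *For all $n,p,s\ge1$ and $d\ge2$,*
$$R(n,p,s,d)\le\frac pn\Big(\log p+\log N(p)+d^{s+1}\log(n+2)\Big).\tag{3}$$
*If $s\ge3$, $p\ge\max(48,6s)$ and $n\ge d^{2s}\log p$, then*
$$R(n,p,s,d)\ge\frac{1}{64d^{11}}\cdot\frac{d^{2s}p\log p}{n}.\tag{4}$$
*If in addition $p\ge\sum_kc_k$ and $n\le p^s$, then $R(n,p,s,d)\le4d^{2s}p\log p/n$.*

**Remark 2.** A node has at most $(pd)^{sd^s}$ CStree stagings with context bound $s$. The proof of (3) therefore gives risk $O(sd^{s+1}p\log(pdn)/n)$ for those CStrees. The two classes have the same maximal number of parameters. The increase from about $d^s$ to $d^{2s}$ for LDAGs comes from having to locate the parents.

## 7. Discussion

The context bound of CSlearn has a pairwise counterpart that applies to all LDAGs. It preserves the bound on the number of parameters, and it roughly squares both the enumeration exponent and the sparsity factor in the risk.

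These results are theoretical. The exponents in Theorem 4 are large, and we have not implemented either method. The matching upper bound in Theorem 5 also requires $p$ to be very large in terms of $s$ and $d$. For smaller $p$, inequality (2) loses a factor $s^{O(s)}$. Whether $\log N(m)=O_d(d^{2s}\log m)$ holds for all $m\ge2$ remains open, as does the best exponent in Theorem 3.

# Supplement

## A. Bounding the Numbers of Stages and Parents

Let $Y$ be a nonempty subset of a finite product with ordered coordinates. For $z\in Y$, let $\nu_j(Y,z)$ be the number of values taken in coordinate $j$ by the members of $Y$ that agree with $z$ in all earlier coordinates.

**Lemma 1.** *We have $\sum_{z\in Y}\prod_j\nu_j(Y,z)^{-1}=1$. If the line through $z$ in direction $j$ lies in $Y$, then $\nu_j(Y,z)=d_j$.*

*Proof.* Choose the coordinates in order, each uniformly among the values that can still be completed to a member of $Y$. The product is the probability of obtaining $z$. The second statement follows from the definition. ∎

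Now let $f:\mathcal X\to\{0,1\}$ have sensitivity at most $s$ and depend on all $m\ge1$ coordinates. For each $i$, fix values $a_i\ne b_i$ such that
$$Y_i=\{z\in\mathcal X_{[m]\setminus i}: f(z,a_i)\ne f(z,b_i)\}$$
is nonempty. When $x_i\in\{a_i,b_i\}$, let $x^i$ be obtained from $x$ by exchanging these two values in coordinate $i$. We write $x^{jk}$ for $(x^j)^k$, and $x_{-i}$ for $x$ with coordinate $i$ omitted.

We use three terms.

- A *pair in direction $i$* is a set $e=\{x,x^i\}$ with $x_{-i}\in Y_i$.
- A coordinate $j\ne i$ is *forced for $e$* if $\nu_j(Y_i,x_{-i})=1$.
- Two pairs $\{x,x^i\}$ and $\{x,x^j\}$ with $i\ne j$ are *locked at $x$* if $j$ is forced for the first and $i$ is forced for the second.

**Lemma 2.** *Every pair in direction $i$ has an endpoint at which it is not locked with any pair of direction greater than $i$.*

*Proof.* Let $e=\{x,y\}$ with $y=x^i$. Suppose that $e$ is locked with $\{x,x^j\}$ and with $\{y,y^k\}$, where $j,k>i$.

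Since $i$ is forced for $\{x,x^j\}$, no member of $Y_j$ agrees with $y$ in coordinates $1,\dots,i$. Hence
$$f(w^j)=f(w)\quad\text{whenever }w_{[i]}=y_{[i]}\text{ and }w_j\in\{a_j,b_j\}.\tag{5}$$
In the same way,
$$f(w^k)=f(w)\quad\text{whenever }w_{[i]}=x_{[i]}\text{ and }w_k\in\{a_k,b_k\}.\tag{6}$$
Since $f(y^k)\ne f(y)$, (5) gives $j\ne k$. Applying (6) to $x^j$ and (5) to $y^k$ yields
$$f(x^{jk})=f(x^j)=1-f(x),\qquad f(y^{jk})=f(y^k)=1-f(y).$$
These two values differ, so $(x^{jk})_{-i}\in Y_i$. This member of $Y_i$ first differs from $x_{-i}$ in coordinate $\min(j,k)$. That coordinate is therefore not forced for $e$, which contradicts one of the two locks. ∎

**Lemma 3.** *We have $m<2d^{2s-1}$.*

*Proof.* For a pair $e=\{x,x^i\}$, put $B(e)=A_f(x)\cup A_f(x^i)$. Both sets contain $i$, so $|B(e)|\le2s-1$. Let $u(e)$ be the number of coordinates in $B(e)\setminus\{i\}$ that are not forced for $e$.

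If $j\notin B(e)$, changing coordinate $j$ alters neither $f(x)$ nor $f(x^i)$. The line through $x_{-i}$ in direction $j$ then lies in $Y_i$, so $\nu_j(Y_i,x_{-i})=d_j$. Consequently,
$$\prod_{j\ne i}\nu_j(Y_i,x_{-i})^{-1}\le2^{-u(e)}\prod_{j\notin B(e)}d_j^{-1}\le 2^{-u(e)}\frac{d^{2s-1}}{|\mathcal X|}.$$
By Lemma 1, the left side sums to $1$ over the pairs in each direction. Summing over all pairs gives
$$m\le\frac{d^{2s-1}}{|\mathcal X|}\sum_e2^{-u(e)}.\tag{7}$$

Assign each pair to one endpoint supplied by Lemma 2, and let $E_x$ be the set of pairs assigned to $x$. The members of $E_x$ have distinct directions, all lying in $A_f(x)$. No two are locked at $x$, by the choice of endpoint for the one with the smaller direction.

For distinct $e,e'\in E_x$, draw an arc $e\to e'$ if the direction of $e'$ is not forced for $e$. Any two members of $E_x$ are then joined by at least one arc, and $e$ has out-degree at most $u(e)$.

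Select each member of $E_x$ independently with probability $1/2$. The event that $e$ is selected and none of its out-neighbors is selected has probability at least $2^{-u(e)-1}$. These events are pairwise disjoint, and none occurs when the selection is empty. Thus $\sum_{e\in E_x}2^{-u(e)}<2$ for every $x$. Summing over $x$ and using (7) proves the lemma. ∎

*Proof of the upper bounds in Theorem 1.* Let $S$ be a stage. At each $z\in S$, all but at most $s$ of the lines through $z$ lie in $S$. Lemma 1 gives $1\le|S|\,d^s/|\mathcal X|$, so there are at most $d^s$ stages.

Suppose that the staging has $k\ge1$ parents. Color its stages with independent fair bits. The resulting two-valued function has sensitivity at most $s$, and it depends on each parent with probability at least $1/2$. Some coloring therefore depends on at least $k/2$ coordinates. Discard the other coordinates and apply Lemma 3 to obtain $k/2<2d^{2s-1}$. ∎

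## B. Sparse Stagings with Many Parents

Fix $t\ge1$. An *address* is a vector $a\in\mathbb Z_d^{4t}$, divided into four blocks of length $t$ indexed by $\mathbb Z_4$. Its *pattern* $z\in\{0,1\}^4$ has $z_j=0$ if block $j$ sums to zero modulo $d$, and $z_j=1$ otherwise. Call $a$ *special* if $z=0000$. There are $d^{4t-4}$ special addresses.

A *descent* of $z$ is an index $j\in\mathbb Z_4$ with $z_j=1$ and $z_{j+1}=0$. Every nonconstant pattern has a descent. Two descents cannot be cyclically adjacent, so all descents of a pattern have the same parity.

Let $\varphi$ be any map from the special addresses to $[q]$. For $y\in\mathbb Z_d^q$, define
$$f_\varphi(a,y)=\begin{cases}j\bmod2&\text{if $z$ has a descent at }j,\\ 0&\text{if }z=1111,\\ \mathbf 1[y_{\varphi(a)}\ne0]&\text{if }z=0000.\end{cases}$$

**Lemma 4.** *The function $f_\varphi$ has sensitivity at most $2t+1$. It depends on every address coordinate, and on $y_k$ for every $k$ in the image of $\varphi$.*

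*Proof.* If $z$ has a descent at $j$, then blocks $j$ and $j+1$ determine the value. At most $2t$ directions are active.

If $z=1111$, changing a coordinate in block $j$ either preserves $z$ or creates a descent at $j-1$. For odd $j$ the value remains $0$. Again at most $2t$ directions are active.

If $z=0000$, every change of a single coordinate in block $j$ creates a descent at $j$ and gives the value $j\bmod2$. For two of the four blocks this equals the current value. So $2t$ address directions are active, together with $y_{\varphi(a)}$.

In this last case, either value of $f_\varphi$ can be obtained by choosing $y_{\varphi(a)}$. Hence every address coordinate is active somewhere. ∎

*Proof of the lower bound in Theorem 1.* If $s=2t+1$, take $\varphi$ injective. Then $f_\varphi$ depends on at least $d^{4t-4}=d^{2s-6}$ coordinates.

If $s=2t+2$, add a coordinate $v\in\mathbb Z_d$ and use $f_{\varphi_v}$, where the $d$ maps $\varphi_v$ are injective with disjoint images. The sensitivity increases by at most one, and the function depends on at least $d^{4t-3}=d^{2s-7}$ coordinates.

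In both cases, split the level sets into line-connected components. ∎

*Proof of Corollary 1.* Lemma 3 with $d=2$ gives $m<4^s$, and hence the lower bound on $\sigma(m)$.

For $m\ge9$, let $t\ge2$ be least with $m\le4t+2^{4t-4}$. Then $m\ge4t+1$ and $m>2^{4t-8}$. This is clear for $t=2$, and follows from minimality for $t\ge3$. Take $\varphi$ onto $[m-4t]$. Lemma 4 gives $\sigma(m)\le2t+1<\frac12\log_2m+5$. ∎

## C. Recovering a CStree from a Sparse LDAG

For a Boolean function $g$, let $\deg g$ be its degree as a real multilinear polynomial. Let $\operatorname{bs}(g)$ be the maximum, over inputs $x$, of the number of disjoint sets of coordinates such that flipping any one of the sets changes $g(x)$. We use two published results.

- If $g$ has sensitivity at most $s$, then $\deg g\le s^2$ (Huang, 2019).
- We have $\operatorname{bs}(g)\le(\deg g)^2$ (Tal, 2013, sharpening Nisan and Szegedy, 1994).

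*Proof of Theorem 3.* A context is line-connected, and a line through one of its points can leave it only in a direction that the context fixes. This proves the first statement.

For the second, label the stages with distinct real numbers to obtain $f:\mathcal X\to\mathbb R$. Expand $f$ in the basis of monomials $\prod_{j\in T}\mathbf 1[x_j=a_j]$ with all $a_j\ne0$. The coefficient of such a monomial is the top coefficient of the restriction of $f$ to the Boolean cube $\prod_{j\in T}\{0,a_j\}$, with the other coordinates set to $0$. On this cube $f$ is a linear combination of stage indicators, each of sensitivity at most $s$. By Huang's theorem, the coefficient vanishes when $|T|>s^2$. The same holds after any coordinates are fixed.

Build a tree in rounds. While the current restriction of $f$ is nonconstant, choose a monomial of largest degree in it and query its support. Each round makes at most $s^2$ queries.

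Suppose that the input $x$ causes the disjoint supports $T_1,\dots,T_b$ to be queried. In round $l$, no monomial of the current restriction has support strictly containing $T_l$. Fixing all coordinates outside $T_l$ to their values in $x$ therefore preserves the chosen nonzero coefficient. So some $x^{(l)}$ differs from $x$ only within $T_l$ and satisfies $f(x^{(l)})\ne f(x)$.

The points $x,x^{(1)},\dots,x^{(b)}$ use at most two values in each coordinate, so they lie in a Boolean cube. On that cube, $\mathbf 1[f=f(x)]$ has sensitivity at most $s$ and block sensitivity at least $b$. Hence $b\le s^4$, and the depth is at most $s^6$. Refining the stagings in (1) enlarges the model, which gives the inclusion. ∎

## D. Enumeration and Score Computations

*Proof of Theorem 2.* A staging with parent set $J$ is the inverse image, under projection onto $J$, of a unique staging of $\mathcal X_J$ in which every coordinate is a parent. This correspondence preserves sensitivity and line-connectedness. Grouping the stagings by $J$ gives both the formula and the listing. We have $c_r>0$ by the definition of $r$, and Theorem 1 bounds $r$.

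To prove (2), number the stages so that each staging becomes a function into $[d^s]$. Let $W$ be the set of outcomes with at most $2s$ nonzero coordinates.

As in Gopalan et al., two functions $f,g$ of sensitivity at most $s$ that agree on $W$ are equal. Otherwise, take $x$ with $f(x)\ne g(x)$ and with the fewest nonzero coordinates. Since $x\notin W$, some nonzero coordinate lies outside $A_f(x)\cup A_g(x)$. Setting it to zero preserves both values, contradicting minimality.

By Theorem 3, $f$ has a decision tree of depth at most $D$ that repeats no query along a path. On inputs from $W$, the tree visits only nodes whose answer strings have at most $2s$ nonzero entries. There are at most
$$(D+1)\big(1+D(d-1)\big)^{2s}\le(D+1)(Dd)^{2s}$$
such strings. For each, record the queried coordinate or the output value, using an arbitrary entry if the string is not a node. Each entry has at most $m+d^s$ possibilities. The record determines $f$ on $W$, and hence everywhere. ∎

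*Proof of Theorem 4.* (1) For each $i$ and each $J\subseteq K_i$ with $|J|\le r$, tabulate $(\mathbf X_J,X_i)$. Compute the sum $Z_i(J)$ and the maximum of $\prod_Sz_{i,S}$ over the $c_{|J|}$ stagings with parent set $J$. For fixed $s$ and $d$, this takes $O(n)$ operations per set. Then
$$\operatorname{los}(i,L)=\frac1{N(|L|)}\sum_{J\subseteq L,\ |J|\le r}Z_i(J),$$
and a best staging is found among the stored maxima.

(2) Each node has at most $(pd)^{s^6}$ contexts, and each context requires $O(np+pd)$ operations. By induction, $V_i(C)$ is the largest total of $g_i$ over the leaves of a permitted tree rooted at $C$. The comparison with LDAGs follows from the inclusion in Theorem 3.

(3) Take an optimal $s$-sparse LDAG and refine its stagings by the trees of Theorem 3. This does not decrease the gain. Given the random ordering, prune the tree of node $i$ wherever it queries a variable that follows $i$. The pruned trees are among those considered by Algorithm 1.

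A leaf that fixes $k\le s^6$ variables survives exactly when all of them precede $i$, which has probability $1/(k+1)$. All terms $g_i$ are nonnegative, so linearity of expectation gives the claim. ∎

## E. The Minimax Risk

*Proof of the upper bounds in Theorem 5.* We use the mixture argument of Yang and Barron (1999). Choose the ordering, the stagings and the probability vectors uniformly, and let $Q$ be the resulting marginal law of $n+1$ observations.

Consider a stage with counts $(n_0,\dots,n_{d-1})$ of total $T\le n+1$. Let $M$ be the corresponding multinomial coefficient. The likelihood of the stage is at most $1/M$ under any probability vector, and its marginal likelihood is $1/\big(M\binom{T+d-1}{d-1}\big)$. The ratio is at most $(n+2)^{d-1}$. There are at most $pd^s$ stages, so every $P$ in the class satisfies
$$D_{\mathrm{KL}}(P^{\otimes(n+1)}\|Q)\le\log p!+p\log N(p)+pd^{s+1}\log(n+2).$$

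Let $\widehat P$ be the average of the predictive distributions of $Q$ after $0,1,\dots,n$ observations. By the chain rule and convexity, its risk is at most the displayed bound divided by $n+1$. This proves (3).

If $p\ge\sum_kc_k$, then $N(p)\le p^{r+1}$, and Theorem 1 gives $r+2\le3d^{2s}$. If also $s\ge3$ and $n\le p^s$, then $\log(n+2)\le(s+1)\log p\le d^{s-1}\log p$. Substituting in (3) proves the last statement of the theorem. ∎

*Proof of (4).* Put $t=\lfloor(s-1)/2\rfloor$ and $q=\lfloor p/3\rfloor\ge16$, and set
$$\varepsilon^2=\frac{d^{4t}\log q}{16n}\le\frac14.$$
For $u\in[0,1]$, let $\mu_u$ be the distribution on $\mathbb Z_d$ with
$$\mu_u(0)=\frac{1+\varepsilon(2u-1)}d,\qquad\mu_u(1)=\frac{1-\varepsilon(2u-1)}d,$$
and with mass $1/d$ at every other value. Direct calculation and Pinsker's inequality give, respectively,
$$D_{\mathrm{KL}}(\mu_0\|\mu_1)=D_{\mathrm{KL}}(\mu_1\|\mu_0)\le4\varepsilon^2,\qquad D_{\mathrm{KL}}(\mu_u\|\mu_v)\ge\frac{8\varepsilon^2}{d^2}(u-v)^2.\tag{8}$$

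Use $4t$ variables as an address $a$, another $q$ as a vector $y$, and another $q$ as outputs. This is possible because $p\ge6s$. All variables other than the outputs are independent and uniform. Given these, the outputs are independent, and output $l$ has law $\mu_{f_{\varphi_l}(a,y)}$. By Lemma 4, the distribution satisfies Assumption 1.

Give the pointers $\varphi_l(a)$, for $l\in[q]$ and special $a$, independent uniform priors on $[q]$. The likelihood factorizes over the pairs $(l,a)$, so the pointers are also independent under the posterior. The Bayes estimator is the posterior predictive distribution. Under it the outputs are conditionally independent, and output $l$ has law $\mu_{\bar f_l(a,y)}$, where $\bar f_l$ is the posterior mean of $f_{\varphi_l}$.

Fix $l$ and a special address $a$, and write $\Phi=\varphi_l(a)$. An observation has address $a$ with probability $d^{-4t}$. Conditioning on the other pointers and using (8), the mutual information between $\Phi$ and the data is at most $4nd^{-4t}\varepsilon^2=\frac14\log q$.

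Let $\Phi'$ be a posterior draw, conditionally independent of $\Phi$ given the data. Fano's inequality gives
$$\Pr(\Phi'\ne\Phi)\ge1-\frac14-\frac{\log2}{\log q}\ge\frac12.$$
For a fresh uniform $y$, it follows that
$$\mathbb E\big(f_{\varphi_l}(a,y)-\bar f_l(a,y)\big)^2=\frac12\,\mathbb E\big(\mathbf 1[y_\Phi\ne0]-\mathbf 1[y_{\Phi'}\ne0]\big)^2=\frac{d-1}{d^2}\Pr(\Phi\ne\Phi')\ge\frac1{4d}.$$

A fresh address is special with probability $d^{-4}$. Summing over the outputs and using (8), the Bayes risk is at least
$$q\cdot d^{-4}\cdot\frac{8\varepsilon^2}{d^2}\cdot\frac1{4d}=\frac{d^{4t-7}q\log q}{8n}.$$
Finally, $4t\ge2s-4$, $q\ge p/4$ and $\log q\ge\frac12\log p$. The minimax risk is at least the Bayes risk, so (4) follows. ∎
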